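\documentclass[times,5p,sort&compress]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,paralist,microtype}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\w}{\omega}
\newcommand{\F}{\mathbb F}
\newcommand{\prt}{\mathcal P}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\rpp}{rpp}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\opn}{open}
\DeclareMathOperator{\due}{due}

\begin{document}
\begin{frontmatter}
\title{The Hierarchical Chinese Postman Problem on arbitrary orders:\\
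a square-root approximation threshold and a dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Hierarchical Chinese Postman Problem, the edges of a graph form $k$ partially ordered classes, and an edge is closed to the postman until all preceding classes have been traversed. We give a polynomial-time $O(\sqrt k)$-approximation for arbitrary orders. We show that the factor $k^{1/2-\varepsilon}$ is NP-hard to achieve, even if each class is a single edge and the order consists of disjoint pairs. In contrast, if the order contains only a constant number of disjoint pairs as an induced suborder, we get the factor $O(\log k\log^2(ck))$ in polynomial time, where $c$ bounds the number of connected components of each class. Thus, unless P${}={}$NP, the best factor on any hereditary family of orders is either at most polylogarithmic in the input size or $k^{1/2\pm o(1)}$.
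\end{abstract}
\end{frontmatter}

\section{Introduction}
\noindent
Dror et al.~\cite{DST87} introduced the following model for serving a street network subject to priorities.

\begin{problem}[Hierarchical Chinese Postman Problem, HCPP]
\leavevmode
\begin{compactdesc}
\item[\normalfont\itshape Input:] An undirected graph $G=(V,E)$ with weights $\w\colon E\to\mathbb N$, and a strict partial order $\prec$ on a partition $\prt$ of $E$ into $k$ \emph{classes}.
\item[\normalfont\itshape Find:] A closed walk of minimum weight that contains every edge and, whenever $C\prec C'$, uses no edge of $C'$ before it has used all edges of $C$.
\end{compactdesc}
\end{problem}

\noindent
We write HCPP(c) for the special case in which each class induces a connected subgraph. On linear orders, HCPP(c) can be solved in polynomial time~\cite{DST87}. Afanasev, van Bevern, and Tsidulko~\cite{ABT21} proved that one additional incomparable class makes it NP-hard, and gave a $5/3$-approximation for HCPP on linear orders. Their hardness result concerns exact solutions and does not exclude a constant factor for all orders. Yet, for arbitrary orders, we know of no guarantee beyond the factor $2k$ obtained by repeatedly traversing everything within reach. We therefore ask:

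\begin{compactenum}[(a)]
\item How well can HCPP be approximated on arbitrary orders?
\item Which feature of an order makes approximation difficult?
\end{compactenum}

\smallskip
Related questions have been studied for the metric Travelling Salesman Problem with precedence constraints, where one has a polylogarithmic hardness result~\cite{CMRS97} and approximation algorithms for few disjoint chains~\cite{AMN24}. That problem differs from HCPP in that its distances never change. For example, if the order consists of \emph{disjoint pairs}
\[
K_1\prec D_1,\quad\dots,\quad K_t\prec D_t
\]
of $2t$ distinct elements without further comparabilities, then the salesman gets a constant factor by visiting first all $K_i$ and then all $D_i$. The postman cannot do this, since the way to $K_2$ may lead through $D_1$. It turns out that these simple orders are essentially the worst ones for him, and that every hereditary family of orders that excludes one of them is much easier.

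\paragraph{Our contributions}
In Section~\ref{sec:hard}, we show that HCPP(c) is NP-hard to approximate within $k^{1/2-\varepsilon}$, for each fixed $\varepsilon\in(0,1/2)$, even on orders consisting of disjoint pairs.

In Section~\ref{sec:sqrt}, we give a polynomial-time $(7\sqrt k+4)$-approximation for HCPP without any restriction on the order or the classes. This answers~(a) up to a factor of $k^{\varepsilon}$.

In Section~\ref{sec:log}, we answer~(b). Let $t$ be the largest number of disjoint pairs forming an induced suborder, and let $c$ be the largest number of connected components of a class. We give an $O(\log k\log^2(ck))$-approximation that runs in polynomial time for constant $t$. This yields a dichotomy for hereditary families of orders. It separates the three order types on which HCPP(c) is shown NP-hard in~\cite{ABT21}: interval orders and orders of bounded width allow for the factor $O(\log^3k)$, whereas the factor $k^{1/2-\varepsilon}$ is NP-hard on tree orders.

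\section{Preliminaries}
\noindent
Graphs are simple unless called multigraphs. The input graph has $n$ vertices and $m$ edges. Weights may be zero, classes are nonempty, and we assume $k\ge2$. Logarithms are binary. The weight $\w(W)$ of a walk $W$ counts each edge as often as it is traversed, and $WW'$ denotes the concatenation of two walks. A \emph{cactus} is a connected graph in which each edge lies on at most one cycle.

After a walk, a class is \emph{complete} if all of its edges have been traversed. A class and its edges are \emph{open} if all preceding classes are complete. Open edges remain open when the walk is extended. A walk is \emph{valid} if each edge is open when it is traversed. A \emph{tour} is a valid closed walk containing all edges; as in~\cite{ABT21}, its start vertex is not prescribed. Approximation guarantees refer to instances that have a tour. We denote the minimum weight of a tour by $\OPT$ and often use that $\w(E)\le\OPT$.

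Both of our algorithms call an approximation algorithm for the Rural Postman Problem in the following form.

\begin{lemma}\label{lem:rpp}
Given a connected weighted graph $H$, a vertex $v$ of $H$, and $R\subseteq E(H)$, one can compute in polynomial time a closed walk $\rpp(H,v,R)$ in $H$ that starts at $v$, traverses $R$, and has weight at most $3\w(F)$ for every connected subgraph $F$ of $H$ containing $v$ and $R$.
\end{lemma}

\begin{proof}
A lightest closed walk through a given set of required edges is $3/2$-approximable~\cite{Fre79,BNSW15}. A required pendant edge of weight zero at $v$, removed afterwards, forces it through $v$. Doubling the edges of $F$ gives a solution of weight $2\w(F)$.
\end{proof}

\noindent
A \emph{monotone circuit} is an acyclic network of inputs, AND gates, and OR gates, one gate being the output. Unless stated otherwise, each gate has two (possibly equal) in-neighbors and there are no constants. Its \emph{size} is its number of nodes, including the inputs. It \emph{accepts} a set $Y'$ of inputs if the output is true when exactly the inputs in $Y'$ are true. In particular, it accepts the set of all inputs.

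\section{Inapproximability of HCPP(c) on disjoint pairs}\label{sec:hard}

\begin{theorem}\label{thm:hard}
For each $\varepsilon\in(0,1/2)$, it is NP-hard to approximate HCPP(c) within $k^{1/2-\varepsilon}$. This holds even if $G$ is a cactus, the order consists of disjoint pairs, and either one of the following restrictions is imposed:
\begin{compactenum}[(i)]
\item each class is a single edge of weight zero or one,
\item each class is a path and each edge has weight one.
\end{compactenum}
\end{theorem}

\noindent
We reduce from 3-SAT in two steps. The first leads to a monotone circuit. In the second, we use pairs $K\prec D$ as keys and doors and make the postman satisfy this circuit many times in a row.

\paragraph{From 3-SAT to monotone circuits}
We need an almost linear gap for the least size of an accepted set.

\begin{lemma}\label{lem:circuit}
For each fixed $\eta\in(0,1)$, a 3-SAT formula $\varphi$ with $N$ variables can be turned in polynomial time into a monotone circuit $\Phi$ of some size $S\ge N$ such that
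\begin{compactenum}[(i)]
\item if $\varphi$ is satisfiable, $\Phi$ accepts a set of at most $S^\eta$ inputs,
\item otherwise, each accepted set has at least $S^{1-\eta}$ inputs.
\end{compactenum}
\end{lemma}

\noindent
The gap $2^{\log^{1-o(1)}S}$ of Dinur and Safra~\cite{DS04} is too small for our purpose, so we include a proof of this auxiliary statement. It builds on three known ideas: encoding a witness by its neighborhood in an expanding graph, due to Umans~\cite{Uma99}; isolating elements of a small set by a conjunction over hash functions, due to Marx~\cite{Mar13}; and composing a circuit with itself~\cite{ABMP01}. For recent work on the parameterized version of the circuit problem, see~\cite{GLRZ26}. We use the following expander.

\begin{proposition}[Guruswami et al.~{\cite[Theorem~3.3]{GUV09}}]\label{prop:guv}
Let $N,h,d$ be positive integers and let $p$ be an irreducible polynomial of degree $N$ over $\F_q$. For a polynomial $x$ over $\F_q$ of degree less than $N$, let
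\begin{align*}
\gamma_y(x)&:=\bigl((x^{h^i}\bmod p)(y)\bigr)_{i=0}^{d-1}\in\F_q^d\quad\text{for }y\in\F_q,\\
\Gamma(x)&:=\{(y,\gamma_y(x))\mid y\in\F_q\}.
\end{align*}
Then each set $X$ of at most $h^d$ such polynomials satisfies
\[
\Bigl|\bigcup_{x\in X}\Gamma(x)\Bigr|\ge\bigl(q-(N-1)(h-1)d\bigr)\,|X|.
\]
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
Let $d$ be a constant, fixed below. By adding unused variables, assume that $N\ge\max\{d,2\}$ is a power of two. Put $h:=N^d$, $q:=N^{d+2}$, $Y:=\F_q\times\F_q^d$, and
\[
\nu:=|Y|=N^{(d+1)(d+2)},\qquad g:=h^d=N^{d^2}.
\]
Choose $d$, depending only on $\eta$, so that $Nq\le\nu^\eta$ and $g\ge\nu^{1-\eta/2}$. In characteristic two, the polynomial $p$ can be found in deterministic polynomial time~\cite{Sho90}.

We regard an assignment $x\in\F_2^N$ as the polynomial with coefficient vector $x$. Since $h$ is a power of two, each map $\gamma_y$ is $\F_2$-linear. Since $q-(N-1)(h-1)d\ge1$, Proposition~\ref{prop:guv} gives, for each $Y'\subseteq Y$,
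\begin{equation}\label{eq:list}
|Y'|<g\implies|\{x\in\F_2^N\mid\Gamma(x)\subseteq Y'\}|<g.
\end{equation}
Let $\F$ be the smallest field of characteristic two with more than $4g^2N$ elements. For $\lambda\in\F$, define the $\F_2$-linear map $f_\lambda(x):=x(\lambda)$. Two distinct assignments agree under fewer than $N$ of these maps. Hence, on any set of at most $2g$ assignments, some $f_\lambda$ is injective.

A \emph{test} is a pair $\alpha=(f,z)$, where $f$ is a map $\gamma_y$, a map $f_\lambda$, or a coordinate projection, and $z$ is in the codomain of $f$. An assignment $x$ \emph{passes} $\alpha$ if $f(x)=z$. There are polynomially many tests, and we view each literal as a test. Let $T_\lambda:=\{(f_\lambda,z)\mid z\in\F\}$. For the $j$-th unit vector $e_j$, let $\alpha+e_j:=(f,z+f(e_j))$, so that $x$ passes $\alpha+e_j$ if and only if $x+e_j$ passes $\alpha$.

We build a circuit $\Psi$ with an input $[y,u]$ for each $(y,u)\in Y$, at first allowing constants and arbitrary fan-in. For all tests $\alpha,\beta$, let $A_0(\alpha,\beta)$ be the constant saying whether the zero vector passes both. For $j\in\{1,\dots,N\}$ and all tests $\alpha,\beta,\tau$, introduce gates
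\begin{align*}
B_j(\alpha,\beta)&:=A_{j-1}(\alpha,\beta)\vee A_{j-1}(\alpha+e_j,\beta+e_j),\\
U_j(\tau)&:=\bigwedge_{y\in\F_q}\bigvee_{u\in\F_q^d}\bigl(B_j(\tau,(\gamma_y,u))\wedge[y,u]\bigr),\\
A_j(\alpha,\beta)&:=\bigwedge_{\lambda\in\F}\bigvee_{\tau\in T_\lambda}\bigl(B_j(\tau,\alpha)\wedge B_j(\tau,\beta)\wedge U_j(\tau)\bigr).
\end{align*}
The output of $\Psi$ is
\[
\bigwedge_{\lambda\in\F}\ \bigvee_{\tau\in T_\lambda}\ \bigwedge_{\text{clause }C\text{ of }\varphi}\ \bigvee_{\text{literal }\ell\in C}A_N(\tau,\ell).
\]

Suppose that $x$ satisfies $\varphi$. Obtain $x^{(j)}$ from $x$ by setting all coordinates after the $j$-th to zero, and let $Y':=\bigcup_{j=1}^N\Gamma(x^{(j)})$. We have $x^{(j)}\in\{x^{(j-1)},x^{(j-1)}+e_j\}$. By induction on $j$, the gates $B_j(\alpha,\beta)$, $U_j(\tau)$, and $A_j(\alpha,\beta)$ are true on $Y'$ whenever $x^{(j)}$ passes their arguments: take $u=\gamma_y(x^{(j)})$ and $\tau=(f_\lambda,f_\lambda(x^{(j)}))$ in the disjunctions. Thus, $\Psi$ accepts the nonempty set $Y'$, and $|Y'|\le Nq\le\nu^\eta$.

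Conversely, suppose that $\Psi$ accepts a set $Y'$ with $|Y'|<g$. By~\eqref{eq:list}, the set $X:=\{0\}\cup\{x\in\F_2^N\mid\Gamma(x)\subseteq Y'\}$ has at most $g$ elements. We claim that, if $A_j(\alpha,\beta)$ is true, then some $x\in X$ passes both $\alpha$ and $\beta$. This holds for $j=0$. If it holds for $j-1$, then, for each true gate $B_j(\cdot,\cdot)$, some element of $X':=X\cup(X+e_j)$ passes both arguments. Let $A_j(\alpha,\beta)$ be true. Choose $\lambda$ such that $f_\lambda$ is injective on $X'$, and $\tau\in T_\lambda$ such that $B_j(\tau,\alpha)$, $B_j(\tau,\beta)$, and $U_j(\tau)$ are true. Exactly one $x\in X'$ passes $\tau$, so this $x$ passes the second argument of \emph{every} true gate $B_j(\tau,\cdot)$. Hence, it passes $\alpha$ and $\beta$, and $U_j(\tau)$ shows $\Gamma(x)\subseteq Y'$. Thus, $x\in X$, proving the claim. Applying the same argument to the output, with $f_\lambda$ injective on $X$, gives one $x\in X$ that passes a literal of every clause. So $\varphi$ is satisfiable.

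Now replace the constants true and false by the disjunction and the conjunction of all inputs, respectively, and replace large gates by binary trees. This changes no value on nonempty proper subsets of $Y$, and the new circuit rejects the empty set. Both conclusions thus remain true, and $\Psi$ has size at most $\nu^a$ for a constant $a$.

Finally, let $\Psi_1:=\Psi$ and obtain $\Psi_{r+1}$ from $\Psi_r$ by replacing each input with the output of a new copy of $\Psi$ on new inputs. Let $\Phi:=\Psi_r$ for the constant $r:=\lceil2a/\eta\rceil$. Its size satisfies $\nu^r\le S\le\nu^{r+a}$. If $\varphi$ is satisfiable, then, by induction on $r$, it accepts a set of size at most $\nu^{\eta r}\le S^\eta$. Otherwise, each accepted set has size at least
\[
g^r\ge S^{(1-\eta/2)\,r/(r+a)}\ge S^{(1-\eta/2)^2}\ge S^{1-\eta}.\qedhere
\]
\end{proof}

\paragraph{From monotone circuits to HCPP(c)}
One copy of $\Phi$ gives no gap for HCPP, because the postman eventually has to visit all inputs anyway. We therefore use $S$ copies that must be satisfied one after another and whose inputs lie behind the same few expensive edges.

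\begin{construction}\label{con:hard}
Let $\Phi$ be a monotone circuit of size $S$ with input set $Y$ and output $o$. To add a \emph{door} $e$ with a \emph{key at} a vertex $v$ means to add the edge $e$ and a new pendant edge $e'$ at $v$, to make each of them a class, and to put $\{e'\}\prec\{e\}$.

Create a vertex $s$ and a vertex $x^i$ for each node $x$ of $\Phi$ and each $i\in\{1,\dots,S\}$. Write $o^0:=s$ and $y^0:=s$ for all $y\in Y$. For each $i\in\{1,\dots,S\}$, add the following.
\begin{compactitem}
\item For each $y\in Y$, a door $\{y^{i-1},y^i\}$ with a key at $o^{i-1}$.
\item For each gate $x=x_1\wedge x_2$, a vertex $\bar x^i$, a door $\{s,\bar x^i\}$ with a key at $x_1^i$, and a door $\{\bar x^i,x^i\}$ with a key at $x_2^i$.
\item For each gate $x=x_1\vee x_2$, a vertex $\bar x^i$, doors $\{s,\bar x^i\}$ and $\{\bar x^i,x^i\}$, each with a key at $x_1^i$, and a door $\{s,x^i\}$ with a key at $x_2^i$.
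\end{compactitem}
The doors $\{s,y^1\}$ for $y\in Y$ are called \emph{long} and have weight one. All other edges have weight zero.\qed
\end{construction}

\begin{observation}\label{obs:size}
The constructed graph is a cactus, the order consists of disjoint pairs, and $k=m\le6S^2$.
\end{observation}

\begin{proposition}\label{prop:gap}
Let $\mu$ be the least size of a set accepted by $\Phi$. The instance from Construction~\ref{con:hard} has a tour, and
\[
2S\mu\le\OPT\le2S(\mu+1).
\]
Some tour within the upper bound uses each edge at most $4S$ times.
\end{proposition}

\begin{proof}
For the upper bound, let $\Phi$ accept $Y'$ with $|Y'|=\mu$. Start at $s$. On the first visit to any vertex, traverse all keys at it back and forth. For $i=1,\dots,S$, do the following. For each $y\in Y'$, walk from $s$ to $y^i$ and back, which is valid since $o^0,\dots,o^{i-1}$ have been visited. Then, for each gate $x$ that is true on $Y'$, in topological order, walk from $s$ to $x^i$ and back through open doors of that gate. This visits $o^i$.

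Afterwards, walk to $y^S$ and back for each $y\in Y$, thus visiting all $y^i$. Finally, for each $i$ and each gate in topological order, traverse all its doors back and forth. The resulting tour has weight $2S\mu+2|Y|$ and uses each edge at most $2S+2\le4S$ times.

For the lower bound, consider any tour. Its first edge is a key. No key at a vertex $v\ne s$ opens a door incident to $v$, so a valid walk beginning with such a key can only ever use keys at $v$. Hence, the tour begins with a key at $s$.

To reach $x^i$ for an AND gate $x$, the tour must pass both doors of $x$, so it has visited $x_1^i$ and $x_2^i$ before. For an OR gate, it has visited at least one of them before. Let $\theta_i$ be the time of the first visit to $o^i$. By induction over the gates, for $i\ge1$, the circuit accepts the set $Y_i$ of inputs $y$ such that $y^i$ is visited before $\theta_i$. Thus, $|Y_i|\ge\mu\ge1$.

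The door $\{y^{i-1},y^i\}$ separates $y^i$ from $s$ and has its key at $o^{i-1}$. So $y^i$ is not visited before $\theta_{i-1}$. It follows that $\theta_0<\dots<\theta_S$ and that, between $\theta_{i-1}$ and $\theta_i$, the tour visits $y^i$ for each $y\in Y_i$. The long door $\{s,y^1\}$ separates $y^i$ from both $o^{i-1}$ and $o^i$ and is thus traversed at least twice in this period. Summing over $i$ gives weight at least $2S\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:circuit} with $\eta=\varepsilon/2$ and then Construction~\ref{con:hard}. For~(i), use the instance as it is and let $M:=1$. For~(ii), let $M:=6S^3$, replace each long door by a path of $M$ edges forming one class, and give weight one to all edges. The lower bound in Proposition~\ref{prop:gap} is then multiplied by $M$. The tour for the upper bound makes at most $4S\cdot6S^2=4M$ steps outside the new paths. In both cases, $k\le6S^2$ and
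\begin{align*}
\OPT&\le8MS^{1+\eta}&&\text{if $\varphi$ is satisfiable,}\\
\OPT&\ge2MS^{2-\eta}&&\text{otherwise.}
\end{align*}
The quotient of these bounds is $S^{1-\varepsilon}/4$. Since $S\ge N$, it exceeds $3S^{1-2\varepsilon}\ge k^{1/2-\varepsilon}$ for all sufficiently large $N$. Hence, a $k^{1/2-\varepsilon}$-approximation decides 3-SAT.
\end{proof}

\noindent
The same proof applies to tree orders. Add a pendant edge at $s$ as a class that precedes all others (for out-trees) or succeeds all others (for in-trees). This adds one class and two steps at the beginning or the end of the tour.

\section{An \texorpdfstring{$O(\sqrt k)$}{O(sqrt k)}-approximation algorithm for HCPP}\label{sec:sqrt}
\noindent
We next show that the exponent $1/2$ in Theorem~\ref{thm:hard} is the right one.

\begin{theorem}\label{thm:sqrt}
HCPP is $(7\sqrt k+4)$-approximable in polynomial time.
\end{theorem}

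\noindent
The algorithm repeatedly sweeps all edges within reach and, on its way, completes every class that is cheap to complete. The latter happens at most $k$ times. We will see that it also keeps the number of sweeps small.

\begin{algo}\label{alg:sqrt}
Let $\delta:=\w(E)/\sqrt k$ and let a start vertex $s$ be given. We build a valid walk from $s$. At any time, $H$ denotes the connected component of $s$ in the graph of currently open edges.

To \emph{saturate} the current vertex $v$, repeat the following as long as possible. Pick an incomplete class whose set $R$ of untraversed edges satisfies
\[
R\subseteq E(H)\quad\text{and}\quad\w(\rpp(H,v,R))\le3\delta,
\]
and follow the \emph{detour} $\rpp(H,v,R)$.

At the beginning of a \emph{round}, fix a closed walk from $s$ that traverses each edge of the current graph $H$ exactly once in each direction. Follow this walk and, after each of its steps, saturate the current vertex.

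Perform rounds until all edges are traversed. Give up if some round traverses no new edge.\qed
\end{algo}

\noindent
There are at most $m+1$ rounds and at most $k$ detours, so the running time is polynomial. Let $W^*$ be an optimal tour and let $s$ be its start vertex. At any time, the \emph{covered prefix} is the longest prefix of $W^*$ all of whose edges the algorithm has traversed.

\begin{lemma}\label{lem:progress}
Let $P\ne W^*$ be the covered prefix at the beginning of a round. Then this round traverses a new edge. After at most one further round, the covered prefix is $W^*$ or has weight more than $\w(P)+\delta$.
\end{lemma}

\begin{proof}
Let $e$ be the edge following $P$ on $W^*$ and let $v$ be the vertex to which it leads. Let $Q$ be the longest walk of weight at most $\delta$ such that $PeQ$ is a prefix of $W^*$. The algorithm has traversed all edges of $P$, so $e$ is open and belongs to $H$. The edge $e$ is new by the maximality of $P$. During the round, the algorithm traverses $e$ towards $v$ and then saturates $v$.

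We claim that, when this saturation ends, the algorithm has completed every class completed by $PeQ$. Otherwise, let $C$ be the first class that $PeQ$ completes and the algorithm has not. Since the algorithm has traversed $Pe$, class $C$ is completed by the last step of $PeQ'$ for a nonempty prefix $Q'$ of $Q$. All classes that $W^*$ completes before this step are complete for the algorithm. Thus, all edges of $Q'$ are open for it. They form a connected subgraph of $H$ of weight at most $\delta$ that contains $v$ and all untraversed edges of $C$. By Lemma~\ref{lem:rpp}, class $C$ allows for a detour, contradicting that the saturation has ended.

By the claim, all edges of $PeQ$ and the next edge $e'$ of $W^*$, if there is one, belong to $H$ after this round. They are thus traversed by the end of the next round. If $e'$ exists, then $\w(Qe')>\delta$ by the choice of $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
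Run Algorithm~\ref{alg:sqrt} from each vertex and return the lightest tour found. By Lemma~\ref{lem:progress}, the run from the start vertex of $W^*$ finds a tour. If $\w(E)=0$, it is optimal. Otherwise, the run has at most $2\lceil\OPT/\delta\rceil$ rounds, each of weight at most $2\w(E)$ apart from its detours. Hence, the tour has weight at most
\[
4\Bigl(\frac{\OPT}{\delta}+1\Bigr)\w(E)+3k\delta
=4\sqrt k\,\OPT+(3\sqrt k+4)\,\w(E),
\]
and the theorem follows from $\w(E)\le\OPT$.
\end{proof}

\section{Polylogarithmic factors for orders with few disjoint pairs}\label{sec:log}

\begin{definition}
The \emph{pair number} of an order is the largest $t$ such that it has an induced suborder consisting of $t$ disjoint pairs.
\end{definition}

\noindent
Interval orders are exactly the orders with pair number at most one~\cite{Fis70}. The pair number of any order is at most its width.

\begin{theorem}\label{thm:log}
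Let $t$ be the pair number of the order and let each class induce at most $c$ connected components. Then HCPP is $O(\log k\log^2(ck))$-approximable in time $\min\{2^k,(k+1)^t\}^3$ times a polynomial in the input size.
\end{theorem}

\noindent
For linear orders, Dror et al.~\cite{DST87} cut a tour into pieces that each serve one class. In a partial order, a class can stay open for long and be served bit by bit, which a dynamic program cannot afford to record. We instead split time recursively and serve each edge at a splitting point between the moment it comes within reach and the moment it is due. Dyadic treatments of time windows are familiar from inventory routing~\cite{NS16}. The difficulty specific to HCPP is that an optimal tour may serve the edge later, using shortcuts that are still closed at the splitting point. Lemma~\ref{lem:shortcut} will bound the total loss.

\begin{definition}
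For $\mathcal X\subseteq\prt$, let $\pred(\mathcal X)$ be the set of classes preceding some class in $\mathcal X$, and let
\[
\opn(\mathcal X):=\{C\in\prt\mid\pred(\{C\})\subseteq\mathcal X\}.
\]
A \emph{stage} is a set of the form $\opn(\mathcal X)$. For a stage $O$, let $\due(O)$ be the set of all edges in classes of $\pred(O)$.
\end{definition}

\noindent
After any walk, the open classes form a stage. All classes of a stage $O$ are open if and only if $\due(O)$ has been traversed. The following bound is analogous to the one on maximal independent sets in graphs without large induced matchings~\cite{BY89}.

\begin{lemma}\label{lem:stages}
There are at most $\sigma:=\min\{2^k,(k+1)^t\}$ stages. They can be listed in $\sigma^2k^{O(1)}$ time.
\end{lemma}

\begin{proof}
Each stage $O=\opn(\mathcal X)$ satisfies $\pred(O)\subseteq\mathcal X$ and hence $O=\opn(\pred(O))$. It is thus enough to count and list the sets of the form $\pred(\mathcal X)$.

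Represent such a set by an inclusion-minimal $\mathcal X$. Then each $D\in\mathcal X$ has a predecessor $K_D$ that precedes no other class in $\mathcal X$. For distinct $D,D'\in\mathcal X$, any equality or comparability between a class in $\{K_D,D\}$ and a class in $\{K_{D'},D'\}$ would imply $K_D\prec D'$ or $K_{D'}\prec D$. So these classes induce $|\mathcal X|$ disjoint pairs, and $|\mathcal X|\le t$. This gives the bound. To list the sets, start from the empty set and repeatedly form unions with sets $\pred(\{C\})$, discarding duplicates.
\end{proof}

\begin{construction}\label{con:dp}
Fix a start vertex $s$. For a stage $O$, let $H(O)$ be the connected component of $s$ in the graph $(V,\bigcup O)$. Order the stages by strict inclusion and add a least element $\bot$ and a greatest element $\top$. Let $H(\bot)$ consist of the vertex $s$ only, $\due(\bot):=\emptyset$, and $\due(\top):=E$.

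The \emph{states} are $(\bot,s)$, $(\top,s)$, and all pairs $(O,v)$ of a stage $O$ and a vertex $v$ of $H(O)$. For states $x=(O,u)$ and $z=(O',u')$ with $O<O'$, let $A[x,z]$ be a lightest one of the following walks from $u$ to $u'$. It is undefined if there is none.
\begin{compactenum}[(A)]
\item If $H(O)$ contains $u'$ and $\due(O')$: a shortest path from $u$ to $u'$ in $H(O)$.
\item For each state $y=(O'',v)$ with $O<O''<O'$ such that $A[x,y]$ and $A[y,z]$ are defined: the concatenation of $A[x,y]$, $\rpp(H(O''),v,R)$, and $A[y,z]$, where
\[
R:=\bigl(E(H(O''))\setminus E(H(O))\bigr)\cap\due(O').
\]
\end{compactenum}
The result is the walk $A_s:=A[(\bot,s),(\top,s)]$.\qed
\end{construction}

\begin{lemma}\label{lem:valid}
If $A_s$ is defined, then it is a tour.
\end{lemma}

\begin{proof}
Let $A[x,z]$ be defined, with notation as above. Let $P$ be a valid walk that ends in $u$ and has traversed
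\begin{equation}\label{eq:inv}
\due(O)\cup\bigl(E(H(O))\cap\due(O')\bigr).
\end{equation}
We show by induction that $PA[x,z]$ is valid and traverses $\due(O')$. The lemma is the case where $P$ is the empty walk at $s$.

In case~(A), all edges of $H(O)$ are open after $P$, and \eqref{eq:inv} contains $\due(O')$. In case~(B), we have $\due(O'')\subseteq\due(O')$, so the induction hypothesis applies to $P$ and $A[x,y]$. After $PA[x,y]$, the set $\due(O'')$ is traversed and all edges of $H(O'')$ are open. So the middle walk is valid. After it, all of $E(H(O''))\cap\due(O')$ is traversed, since each such edge is in $R$ or in \eqref{eq:inv}. Thus, the induction hypothesis applies to $A[y,z]$.
\end{proof}

\noindent
We now bound the loss from closed shortcuts. A set of vertices visited by a light walk may be expensive to connect before the edges of that walk open. However, this cannot happen often, since these edges stay open afterwards. The proof adapts the girth argument that Awerbuch et al.~\cite{AAB04} use for online Steiner forests.

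\begin{lemma}\label{lem:shortcut}
Let $G_1\subseteq\dots\subseteq G_q$ be connected subgraphs of $G$. Let $Q_1,\dots,Q_q$ be walks in $G$ such that $Q_g$ lies in $G_{g+1}$ for $g<q$. Let $X_g$ be a nonempty set of vertices that lie both in $G_g$ and on $Q_g$. Suppose that $L>0$, $\kappa\ge2$, and
\[
\w(E)\le L,\qquad\sum_{g=1}^q\w(Q_g)\le L,\qquad\sum_{g=1}^q|X_g|\le\kappa.
\]
Then there are connected subgraphs $F_g\subseteq G_g$ with $X_g\subseteq V(F_g)$ and $\sum_g\w(F_g)\le(84b^2+1)L$, where $b:=\lceil\log\kappa\rceil$.
\end{lemma}

\begin{proof}
Let $d_g$ denote the distance in $G_g$. Call $Z\subseteq X_g$ \emph{$r$-separated} if any two of its vertices have $d_g$-distance more than $r$. We first show that, for $0<r\le L$ and any nonempty $r$-separated sets $Z_g\subseteq X_g$,
\begin{equation}\label{eq:pack}
\sum_{g=1}^q(|Z_g|-1)\le42\,bL/r.
\end{equation}

Let $\rho:=r/(6b)$. We partition the vertices of $G_q$ into \emph{clusters}. Process them by nondecreasing index $g$ of the first graph $G_g$ containing them. A vertex with this index $g$ joins the cluster of an existing \emph{center} at $d_g$-distance at most $\rho$, if there is one. Otherwise, it becomes the center of a new cluster. Since distances do not increase with $g$, any two vertices of one cluster that both lie in $G_g$ have $d_g$-distance at most $2\rho$.

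To count the clusters, view each edge $e$ as a segment of length $\w(e)$. For each center but the first, take a shortest path to the first center in the graph $G_g$ in which it was created, and mark the initial piece of length $\rho/2$. The marked pieces are pairwise disjoint: otherwise, the later of the two centers would have been within distance $\rho$ of the earlier one when it was processed. Hence, there are at most $1+2L/\rho\le3L/\rho$ clusters.

Order each $Z_g$ by first occurrence on $Q_g$. The $|Z_g|-1$ subwalks between consecutive first occurrences are the \emph{links of index $g$}. In total, at most $L/\rho$ links have weight more than $\rho$. View each remaining link as an edge between the clusters of its ends, and let $J$ be the resulting multigraph on the clusters. Since $2\rho<r$, the vertices of $Z_g$ lie in distinct clusters. So $J$ has no loops, and the links of any one index form a forest in $J$.

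We claim that $J$ has no cycle of length at most $2b$, counting two parallel edges as a cycle. Otherwise, let $g$ be the largest index on such a cycle. The cycle also has a link of smaller index. Take a maximal subpath of the cycle consisting of links of smaller index, and let $\ell\le2b-1$ be its length. Its two end clusters are distinct and incident to links of index $g$, so they contain distinct vertices $z,z'\in Z_g$. All links of the subpath are walks in $G_g$. Following them and crossing $\ell+1$ clusters gives
\[
d_g(z,z')\le\ell\rho+2(\ell+1)\rho<6b\rho=r,
\]
which contradicts that $Z_g$ is $r$-separated.

By the claim, a nonempty subgraph of $J$ of minimum degree three would have more than $2^b\ge\kappa$ vertices within $b$ steps of any of its vertices. Yet $J$ has at most $\kappa$ non-isolated vertices. Thus, $J$ can be emptied by repeatedly deleting a vertex of degree at most two, and so it has at most $6L/\rho$ edges. Altogether, there are at most $7L/\rho$ links, which is~\eqref{eq:pack}.

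To build $F_g$, let $r_i:=L/2^i$ and let $Z_g^0$ consist of one vertex of $X_g$. For $i=1,\dots,b$, extend $Z_g^{i-1}$ to a maximal $r_i$-separated set $Z_g^i\subseteq X_g$. For each $i\ge0$, every vertex of $X_g$ has $d_g$-distance at most $r_i$ from $Z_g^i$. Join each vertex of $Z_g^i\setminus Z_g^{i-1}$ to $Z_g^{i-1}$ by a shortest path in $G_g$. By~\eqref{eq:pack}, for each $i$, these paths have total weight at most $2r_i\cdot42\,bL/r_i=84\,bL$ over all $g$. Finally, join each remaining vertex of $X_g$ to $Z_g^b$, at a total weight of at most $\kappa r_b\le L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Compute $A_s$ for each $s\in V$ and return the lightest defined one. It is a tour by Lemma~\ref{lem:valid}. By Lemma~\ref{lem:stages}, there are $O(\sigma^3n^3)$ triples of states for each $s$. Since chains of stages have at most $k$ members, each walk $A[x,z]$ consists of $O(k)$ paths and walks from Lemma~\ref{lem:rpp}. This gives the running time.

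Let $W^*$ be an optimal tour and $s$ be its start vertex. Cut it into maximal subwalks $W_1,\dots,W_p$ such that the set of open classes is the same stage $O_i$ before each step of $W_i$. Then $O_1<\dots<O_p$ and $p\le k$. Let $v_i$ be the first vertex of $W_i$. Put $O_0:=\bot$, $O_{p+1}:=\top$, and $v_0:=v_{p+1}:=s$, and let $W_0$ be the empty walk at $s$. Write $x_i:=(O_i,v_i)$ and, for $i\le p$, $H_i:=H(O_i)$. For each $i\in\{0,\dots,p\}$,
\begin{equation}\label{eq:phase}
W_0\cdots W_i\text{ lies in }H_i\text{ and traverses }\due(O_{i+1}).
\end{equation}
Thus, each $x_i$ is a state and, by case~(A), $A[x_i,x_{i+1}]$ is defined and has weight at most $\w(W_i)$.

Starting from $(0,p+1)$, recursively split each pair $(i,l)$ with $l\ge i+2$ into $(i,j)$ and $(j,l)$, where $j=\lfloor(i+l)/2\rfloor$. The splits $(i,j,l)$ form at most $\lceil\log(k+1)\rceil$ levels. Applying case~(B) to each of them shows that $A_s$ is defined and
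\begin{equation}\label{eq:cost}
\w(A_s)\le\OPT+\sum_{\text{splits }(i,j,l)}\w\bigl(\rpp(H_j,v_j,R_{ijl})\bigr),
\end{equation}
where $R_{ijl}:=(E(H_j)\setminus E(H_i))\cap\due(O_l)$. If $\OPT=0$, then all weights are zero and we are done. So let $\OPT>0$.

Consider the splits of one level from left to right. If the $g$-th is $(i,j,l)$, then let
\[
G_g:=H_j,\qquad Q_g:=W_{i+1}\cdots W_{l-1},\qquad R_g:=R_{ijl}.
\]
The next split $(i',j',l')$ of this level satisfies $l\le i'<j'$. Hence, the graphs $G_g$ are nested, $Q_g$ lies in $H_{l-1}\subseteq G_{g+1}$, the walks $Q_g$ are non-overlapping parts of $W^*$, and the sets $R_g$ are pairwise disjoint.

By~\eqref{eq:phase}, each edge of $R_g$ is traversed by $W_0\cdots W_{l-1}$ but not by $W_0\cdots W_i$. So it lies on $Q_g$, as does the vertex $v_j$. Each of $E(H_i)$, $E(H_j)$, and $\due(O_l)$ is a union of connected components of classes, and thus so is $R_g$. Let $X_g$ consist of $v_j$ and one vertex from each of these components in $R_g$. Then $\sum_g|X_g|\le k+ck\le2ck$.

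Apply Lemma~\ref{lem:shortcut} with $L=\OPT$ and $\kappa=2ck$. The graph $F_g$ together with the edges in $R_g$ is a connected subgraph of $H_j$ containing $v_j$ and $R_g$. By Lemma~\ref{lem:rpp}, the level contributes at most
\[
3\sum_g\bigl(\w(F_g)+\w(R_g)\bigr)\le3\bigl(84\lceil\log(2ck)\rceil^2+2\bigr)\,\OPT
\]
to~\eqref{eq:cost}. Summing over all levels proves the theorem.
\end{proof}

\noindent
Call a family of finite orders \emph{hereditary} if it is closed under isomorphism and under taking induced suborders. If the pair number is unbounded on such a family, then the family contains every order consisting of disjoint pairs. Theorems~\ref{thm:hard}, \ref{thm:sqrt}, and~\ref{thm:log} therefore combine as follows.

\begin{corollary}
Let $\mathcal O$ be a hereditary family of orders, and restrict HCPP to instances whose order is in $\mathcal O$.
\begin{compactenum}[(i)]
\item If the pair number is bounded on $\mathcal O$, then HCPP is $O(\log^3m)$-approximable and HCPP(c) is $O(\log^3k)$-approximable in polynomial time.
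\item Otherwise, both are $O(\sqrt k)$-approximable in polynomial time and, for each $\varepsilon\in(0,1/2)$, NP-hard to approximate within $k^{1/2-\varepsilon}$, even if $k=m$.
\end{compactenum}
\end{corollary}

\section{Conclusion}
\noindent
Unless P${}={}$NP, the approximation exponent of HCPP is $1/2$, and a hereditary family of orders avoids this threshold exactly if it has bounded pair number. Three questions remain.

First, the only cycles in Construction~\ref{con:hard} are the triangles that represent OR gates. Can the exponent $1/2$ be beaten when $G$ is a tree?

Second, Theorem~\ref{thm:log} gives a polylogarithmic factor on arbitrary orders in $8^k$ times polynomial time, whereas the pair number $t$ enters its running time as an exponent of $k$. Is a polylogarithmic factor possible in fixed-parameter time with respect to $t$?

Third, the number $c$ of components enters our factor only through Lemma~\ref{lem:shortcut}. On linear orders, the factor does not depend on $c$~\cite{ABT21}. Is a factor polylogarithmic in $k$ alone possible in polynomial time whenever the pair number is bounded?

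\end{document}
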